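# Bipartite Containment With Structured Unbounded Attacks on Every Link: A Solvability Criterion and the Optimal Recovery Time Under Exponential Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Defenses of heterogeneous multi-agent systems against exponentially unbounded false data injection protect actuators and observers, but rely on the messages that drive the observers. This paper studies bipartite output containment on leader-rooted signed digraphs when every message also carries an attack and an unknown vanishing privacy mask. The leaders are neutrally stable and observable, and broadcast uncoded states. Each follower knows the leader model and measures its own state. Actuator attacks need only be locally bounded. First, for any σ-compact linear class of link and observer attacks, exact containment is possible if and only if the class cannot asymptotically approximate a nonzero leader trajectory. Then, one closed-form linear read-out of the standard constant-gain observer is shown to remove every attack produced by a finite-dimensional linear generator that shares no eigenvalue with the leaders. Finally, we determine the optimal recovery time against sums of arbitrarily many exponentials with bounded total initial amplitude, whose exponents lie in a given finite union of continua in the open right half-plane. A Green potential defines a constant $\theta^*\in(0,1)$. After a leader maneuver ending at a large time $T$, a fully-distributed protocol restores containment, up to a multiple of the noise level, by time $T/\theta$ for any $\theta<\theta^*$. For $\theta>\theta^*$, no deterministic protocol can guarantee this, even a centralized nonlinear one under arbitrarily small noise. For an interval of real growth rates, $\theta^*$ is explicit in elliptic integrals.

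**Index Terms:** Bipartite containment, heterogeneous multi-agent systems, signed digraph, exponentially unbounded attacks, link attacks, fundamental limits.

## I. Introduction

Multi-agent systems (MASs) such as vehicle swarms and microgrids coordinate by exchanging messages over sparse networks. When cooperation and antagonism coexist, the network is a signed digraph [2]. With several leaders, the natural objective is bipartite output containment, in which the followers converge to the convex hull of the leaders' outputs and their negatives [3]. For heterogeneous followers this is usually achieved in two layers. An observer layer (OL) computes a reference from the messages, and a cyber-physical layer (CPL) tracks it.

False data injection into these layers has been studied for increasingly large attack classes. In [4], unbounded sensor and actuator attacks are considered. In [1], Wang, Rajabinezhad, Zhang and Zuo allow exponentially growing attacks on both layers, counter them with exponential adaptive gains, and cover the messages with the vanishing privacy masks of [5]. In [6], the same attacks are combined with collision avoidance. In [7], actuator attacks are treated without a model of the leaders.

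The observer attack in [1] is motivated by an adversary who intercepts and alters messages. In the model, however, the attack is added after the adaptive gain, and the messages carry only the masks. This distinction matters. High gain makes the *measured* neighborhood error small, so an observer whose messages are attacked follows the attack.

Existing treatments of corrupted messages rely on other resources. In [8], [9], the corruption is arbitrary, but only a limited number of neighbors may be affected. In [10], a twin layer is assumed to resist injection. In [11], biasing attacks are rejected by means of a model of the bias. In [12], attacks that share modes with the agents are shown to defeat standard synchronization protocols. A known number of exponentials can be eliminated from exact data by classical extrapolation [13]. These results leave two questions open for the setting that motivates [1]. Which unbounded attacks can be survived when no link is clean? How quickly can the followers then respond when the leaders change course?

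This paper answers both questions for leaders that are neutrally stable and observable and broadcast uncoded states, and for followers that know the leader model and measure their own states. There are three contributions.

- **A solvability criterion (Theorem 1).** For every σ-compact linear attack class, exact containment under unknown vanishing masks is possible if and only if the class has positive asymptotic distance from the unit leader trajectories. The criterion involves neither growth rates nor graph redundancy. It holds whenever every nonzero member of the class is unbounded.

- **A closed-form linear defense (Theorem 2).** The standard constant-gain observer diverges under attack, but an explicit weighted average of its history converges to the correct reference. One kernel serves all exponential-polynomial attacks whose exponents are not leader eigenvalues, with no bound on their order, amplitude or growth rate.

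- **The optimal recovery time (Theorem 3).** Consider sums of arbitrarily many exponentials with bounded total initial amplitude and exponents in a known set, under small positive noise. Recovery from a maneuver ending at a large time $T$ is possible just after time $T/\theta^*$, and impossible just before it. We compute $\theta^*$ exactly. It is independent of the graph, and a fully-distributed protocol with a linear observer layer matches the best centralized nonlinear one.

Several ingredients are borrowed. Theorem 1 combines set-membership fitting [14] with the gliding-hump argument of summability theory [15]. Regular summability methods that annihilate every nonconstant geometric sequence are known [16], and the kernel in Theorem 2 adapts Newman's entire function [17]. Theorem 3 uses the principle that right-half-plane zeros cause delay [18] and the duality of optimal recovery [19]. Its threshold is analogous to those for incomplete and weighted polynomial approximation [20]. The actuator loop combines an integral sliding variable [21] with funnel feedback [22]. We are not aware of an earlier determination of the recovery time, which is the main result.

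Section II formulates the problems. Section III gives the designs and the theorems. Section IV evaluates the recovery time for the data of [1], and Section V concludes. The theorems are proved in the Appendix.

## II. Preliminaries and Problem Formulation

### A. Graph Theory and Notation

The signed digraph has a set $\mathscr F$ of $N$ followers and a set $\mathscr L$ of $M$ leaders. Leaders have no incoming edges. The edge from follower $j$ to follower $i$ has weight $a_{ij}$, with $a_{ii}=0$. The edge from leader $r$ to follower $i$ has weight $g_{ir}$. Weights may have either sign, and a zero weight means that there is no edge. Put

$$d_i=\sum_{j\in\mathscr F}|a_{ij}|+\sum_{r\in\mathscr L}|g_{ir}|,\quad \mathcal D=\operatorname{diag}(d_i),\quad \mathcal A=[a_{ij}],\quad \mathcal G=[g_{ir}],\quad \Phi=\mathcal D-\mathcal A .$$

We use the following conventions.

- $\mathrm i$ is the imaginary unit, and $\mathbb C_+=\{\lambda:\operatorname{Re}\lambda>0\}$.
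- $\sigma(X)$ is the spectrum of $X$, $X^\dagger$ is its Moore–Penrose inverse, and $\|\cdot\|$ is the Euclidean norm.
- A *signal* is a measurable, locally bounded function on $[0,\infty)$.
- An *exponential polynomial* is a finite sum of terms $c\,t^je^{\lambda t}$ with integers $j\ge0$. The numbers $\lambda\in\mathbb C$ are its *exponents*.
- A *continuum* is a compact connected set with more than one point.

### B. Problem Formulation

The followers and leaders obey

$$\dot x_i=A_ix_i+B_i(u_i+\gamma_i^a),\qquad y_i=C_ix_i,\qquad i\in\mathscr F, \tag{1}$$

$$\dot x_r=Sx_r,\qquad y_r=Rx_r,\qquad x_r\in\mathbb R^l,\qquad r\in\mathscr L. \tag{2}$$

The actuator attack $\gamma_i^a$ is an arbitrary signal throughout the paper.

Node $j$ sends a message $m_j(t)\in\mathbb R^l$. A leader sends $m_r=x_r$, while a follower's message is part of the design. The link from $j$ to $i$ delivers

$$\breve m_{ij}=m_j+\gamma_{ij}+n_{ij}. \tag{3}$$

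Here $\gamma_{ij}$ is the link attack, and the unknown signal $n_{ij}$ collects the privacy mask and any noise. Write

$$\nu_\infty=\max_{\text{links}}\ \limsup_{t\to\infty}\|n_{ij}(t)\|.$$

Vanishing masks, including the leader masks of [1], give $\nu_\infty=0$. The observer of follower $i$ is driven by

$$\rho_i=\sum_{j\in\mathscr F}a_{ij}\breve m_{ij}+\sum_{r\in\mathscr L}g_{ir}\breve m_{ir}+\gamma_i^{OL}, \tag{4}$$

where $\gamma_i^{OL}$ is the observer attack. All other local computations are intact.

**Assumption 1.** Every follower can be reached from some leader along a directed path.

**Assumption 2.** The eigenvalues of $S$ are simple and lie on the imaginary axis, and $(S,R)$ is observable.

**Assumption 3.** Each $(A_i,B_i)$ is stabilizable, and there are matrices $\Pi_i,\Gamma_i$ with $A_i\Pi_i+B_i\Gamma_i=\Pi_iS$ and $C_i\Pi_i=R$. Follower $i$ measures $x_i$.

**Remark 1.** Structural balance is not assumed. Observability is used only in the impossibility statements. By Assumption 2 we choose the leader coordinates so that $S$ is skew-symmetric, and hence $e^{St}$ is orthogonal.

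The next lemma identifies the containment target. It is standard, and its proof is included for completeness.

**Lemma 1.** Under Assumption 1, $P=\mathcal D^{-1}\mathcal A$ has spectral radius less than one, $\sigma(\Phi)\subset\mathbb C_+$, and $W=[w_{ir}]=\Phi^{-1}\mathcal G$ is nonzero and satisfies $\sum_r|w_{ir}|\le1$.

*Proof.* Let $|P|$ be the entrywise modulus of $P$. It is substochastic, and from each row one can reach a row with sum less than one. Its spectral radius, which bounds that of $P$, is therefore less than one. If $\operatorname{Re}\lambda\le0$, then $|(\mathcal D-\lambda I)^{-1}\mathcal A|\le|P|$, so $\Phi-\lambda I$ is invertible. Finally, $\mathcal G\neq0$ and

$$|W|\mathbf 1\le(I-|P|)^{-1}\mathcal D^{-1}|\mathcal G|\mathbf 1=(I-|P|)^{-1}(\mathbf 1-|P|\mathbf 1)=\mathbf 1.\qquad\blacksquare$$

Define

$$z_i^*=\sum_{r\in\mathscr L}w_{ir}x_r,\qquad y_i^*=Rz_i^*.$$

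By Lemma 1, $y_i^*$ lies in the convex hull of $\{\pm y_r\}$. The neighborhood bipartite output containment error of [1] equals $-(\Phi\otimes I)(y-y^*)$, so it vanishes exactly when $y=y^*$.

**Definition 1 (Protocol).** A protocol is any deterministic causal rule that generates the followers' messages and inputs from their states and received signals. It may be nonlinear and centralized, and it may know the graph. It is *fully-distributed* if follower $i$ uses only $\rho_i$, $x_i$, $d_i$, the time, its own model, $(S,R)$ and the description of the admissible attacks.

**Definition 2 (Attack class).** An attack class is a linear space $\mathscr X$ of continuous $\mathbb R^l$-valued signals that is σ-compact. That is, it is the union of sets $\mathscr X_1\subset\mathscr X_2\subset\cdots$ that are compact for locally uniform convergence. A signal is *of class* $\mathscr X$ if it agrees with a member of $\mathscr X$ after some finite time. The *separation* of $\mathscr X$ from the leaders is

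$$\mu(\mathscr X)=\inf\Big\{\limsup_{t\to\infty}\|e^{St}v-p(t)\|:\ \|v\|=1,\ p\in\mathscr X\Big\}\in[0,1]. \tag{5}$$

**Remark 2.** The span of countably many families, each jointly continuous in time and in a parameter ranging over an open or closed subset of a Euclidean space, is an attack class. Examples are the exponential polynomials and the span of the signals $c\exp(\kappa t^\alpha)$ with $\kappa,\alpha>0$. Unknown onset times and finitely many switches are allowed.

**Problem 1 (Exact containment).** Given $\mathscr X$, find a protocol such that $y_i-y_i^*\to0$ for every follower and all initial states, whenever all link and observer attacks are of class $\mathscr X$ and $\nu_\infty=0$.

**Remark 3.** Masks are treated here as signals that the defense must tolerate, and no confidentiality is claimed. A vanishing mask cannot hide a leader from a persistent eavesdropper, since $e^{-St}(x_r+n_{ir})\to x_r(0)$.

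The second problem concerns leaders that change course.

**Assumption 4.** The attack spectrum $\Lambda\subset\mathbb C_+$ is a nonempty finite union of continua and is symmetric about the real axis.

**Definition 3 (Scenario).** In a $(T,L,\nu)$-scenario, the leader states are arbitrary signals before time $T$ and obey (2) from time $T$ on. For all $t$, $\|x_r(t)\|\le L$ and $\|n_{ij}(t)\|\le\nu$, and also $\|x_i(0)\|\le L$. Each link or observer attack is a real-valued finite sum

$$\sum_p c_p\,e^{\kappa_p(t-t_p)}\mathbf 1_{\{t\ge t_p\}},\qquad \kappa_p\in\Lambda,\quad t_p\ge0,\quad c_p\in\mathbb C^l, \tag{6}$$

whose *amplitude* $\sum_p\|c_p\|$ is at most $L$. The number of terms is unrestricted.

**Problem 2 (Recovery time).** For large $T$ and small $\nu>0$, determine the earliest time at which a protocol can guarantee that $y_i-y_i^*$ is small for every follower in all $(T,L,\nu)$-scenarios.

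## III. Fully-distributed Defense Strategy Design and Its Limits

We first reduce both problems to the estimation of $z_i^*$. We then design the observer layer.

### A. Cyber-physical Layer

Suppose that follower $i$ has an estimate $\hat z_i$ of $z_i^*$. Choose $K_i$ so that $\bar A_i=A_i+B_iK_i$ is Hurwitz, let $H_i=\Gamma_i-K_i\Pi_i$, and set

$$\begin{aligned}
u_i^0&=K_ix_i+H_i\hat z_i,\\
s_i&=B_i^\dagger\Big(x_i(t)-x_i(0)-\int_0^t(A_ix_i+B_iu_i^0)\,dt'\Big),\\
u_i&=u_i^0-\frac{s_i}{e^{-2t}-\|s_i\|^2}.
\end{aligned}\tag{7}$$

**Lemma 2.** Under Assumption 3, for all signals $\hat z_i$ and $\gamma_i^a$, the loop (1), (7) has a global solution with locally bounded input. There are $c,\alpha>0$, independent of these signals, such that every solution of $\dot z=Sz$ satisfies

$$\|y_i(t)-Rz(t)\|\le ce^{-\alpha t}\big(1+\|x_i(0)\|+\|z(0)\|\big)+c\int_0^te^{-\alpha(t-t')}\|\hat z_i(t')-z(t')\|\,dt'. \tag{8}$$

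*Proof.* Let $V=e^{-2t}-\|s_i\|^2$. Since $B_i^\dagger B_is_i=s_i$,

$$\dot s_i=-s_i/V+B_i^\dagger B_i\gamma_i^a,\qquad s_i(0)=0.$$

While $V>0$, this gives $\dot V\ge2\|s_i\|^2/V-2-2\|\gamma_i^a\|$. On a bounded time interval, the right side is positive whenever $V$ is small enough. Hence $V$ stays away from zero on bounded intervals, the solution is global, and $\|s_i\|<e^{-t}$.

The variable $\eta=x_i-B_is_i-\Pi_iz$ obeys

$$\dot\eta=\bar A_i\eta+\bar A_iB_is_i+B_iH_i(\hat z_i-z).$$

Since $y_i-Rz=C_i(\eta+B_is_i)$, the estimate follows. $\blacksquare$

### B. Observer Layer for a General Attack Class

Suppose that $\mu=\mu(\mathscr X)>0$. The Appendix shows that there are times $0=T_1<T_2<\cdots$ tending to infinity such that

$$\max_{T_k\le t\le T_{k+1}}\|e^{St}v-p(t)\|\ge\frac\mu2\|v\|-\frac1k\qquad\text{for all }v\in\mathbb R^l,\ p\in\mathscr X_k-\mathscr X_k. \tag{9}$$

They depend only on $S$ and the sets $\mathscr X_k$. On $[T_k,T_{k+1})$, follower $i$ uses and broadcasts $\hat z_i=m_i=e^{St}b_i^k$, starting from $b_i^1=0$. At time $T_{k+1}$ it selects

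$$(b_i^{k+1},p_i^k)\in\operatorname*{arg\,min}_{(b,p)\in\mathbb R^l\times\mathscr X_k}\ \operatorname*{ess\,sup}_{T_k\le t<T_{k+1}}\big\|\rho_i(t)/d_i-e^{St}b-p(t)\big\|. \tag{10}$$

A minimizer exists because the cost is continuous and coercive in $b$. Ties are broken by any fixed rule.

**Theorem 1.** Let Assumptions 1–3 hold and let $\mathscr X$ be an attack class.

(i) Problem 1 is solvable if and only if $\mu(\mathscr X)>0$.

(ii) In that case, for link and observer attacks of class $\mathscr X$, the fully-distributed protocol (7), (10) achieves

$$\limsup_{t\to\infty}\|y_i-y_i^*\|\le G\,\nu_\infty/\mu(\mathscr X).$$

The constant $G$ depends only on the graph, the agent models and the gains in (7). The transmitted messages are bounded if $\nu_\infty<\infty$.

(iii) If every nonzero member of $\mathscr X$ is unbounded, then $\mu(\mathscr X)=1$.

*Proof:* See Appendix A.

**Remark 4.** It is not enough that no attack is asymptotic to a leader trajectory. Because the masks are unknown, arbitrarily good approximation already makes the problem unsolvable. Rapid growth, by contrast, is no obstacle. Part (iii) covers the span of all $c\exp(\kappa t^\alpha)$ with $\kappa,\alpha>0$, including superexponential attacks.

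### C. A Closed-form Linear Observer Layer

For attacks produced by linear generators, no fitting is needed. Each follower runs the standard observer with unit gain and broadcasts its state:

$$\dot\zeta_i=S\zeta_i+\rho_i-d_i\zeta_i,\qquad\zeta_i(0)=0,\qquad m_i=\zeta_i. \tag{11}$$

This is the observer of [1] with its adaptive gain frozen at one. Its state may diverge. Define

$$\varphi(x)=\frac{x^{-x}\sin\pi x}{\int_0^\infty u^{-u}\sin\pi u\,du},\qquad\tau(t)=\sqrt{\log(e+t)},$$

and read out

$$\hat z_i(t)=\frac1{\tau(t)}\int_0^t\varphi\Big(\frac s{\tau(t)}\Big)e^{S(t-s)}\zeta_i(s)\,ds. \tag{12}$$

**Theorem 2.** Let Assumptions 1–3 hold. Suppose that each link and observer attack agrees, after some finite time, with an exponential polynomial having no exponent in $\sigma(S)$. Then the fully-distributed protocol (7), (11), (12) achieves

$$\limsup_{t\to\infty}\|y_i-y_i^*\|\le G\nu_\infty,$$

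where $G$ is independent of the attacks. In particular, containment is exact under vanishing additive masks.

*Proof:* See Appendix B.

**Remark 5.** The exclusion of $\sigma(S)$ cannot simply be dropped, since a class containing a nonzero leader trajectory has $\mu=0$. The design has two costs. Its messages may be unbounded, so the multiplicative follower masks of [1] are not covered. It also relies mainly on old data and converges slowly. The next result shows exactly how much reliance on old data is unavoidable when the attack spectrum is known.

### D. Optimal Recovery Time

The Green function of $\mathbb C_+$ is

$$g(\lambda,\kappa)=\log\Big|\frac{\lambda+\bar\kappa}{\lambda-\kappa}\Big|=\frac12\log\Big(1+\frac{4\operatorname{Re}\lambda\operatorname{Re}\kappa}{|\lambda-\kappa|^2}\Big). \tag{13}$$

We use the following classical fact on reduced functions [23, Chs. 5 and 7]. It has no exceptional points here, because a planar continuum is non-thin at each of its points [24, Sec. 3.8].

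**Lemma 3 ([23], [24]).** Under Assumption 4, there is a smallest nonnegative superharmonic function $U$ on $\mathbb C_+$ with $U(\lambda)\ge\operatorname{Re}\lambda$ on $\Lambda$. It equals $\operatorname{Re}\lambda$ on $\Lambda$, and $U(\lambda)=\int g(\lambda,\kappa)\,d\beta(\kappa)$ for a finite positive measure $\beta$ on $\Lambda$.

Define

$$\theta_\Lambda(\omega)=1-\int\frac{2\operatorname{Re}\kappa}{|\mathrm i\omega-\kappa|^2}\,d\beta(\kappa),\qquad\theta^*=\min_{\mathrm i\omega\in\sigma(S)}\theta_\Lambda(\omega). \tag{14}$$

Since $\beta\ne0$, we have $\theta_\Lambda<1$. By (13), $\theta_\Lambda(\omega)$ is the inward normal derivative of $\operatorname{Re}\lambda-U(\lambda)$ at $\mathrm i\omega$. This function is nonnegative and harmonic in a strip next to the imaginary axis. It is not identically zero there, because $U\to0$ at infinity. Hopf's lemma therefore gives $\theta_\Lambda>0$.

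**Theorem 3.** Let Assumptions 1–4 hold.

(i) For each $\theta\in(0,\theta^*)$, there is a fully-distributed protocol, consisting of (7), (11) and a linear read-out, with the following property. There are a constant $G$ and a function $\epsilon(t)\to0$ such that, for all $T,L,\nu$ and every $(T,L,\nu)$-scenario,

$$\|y_i(t)-y_i^*(t)\|\le G\nu+(1+L)\epsilon(t)\qquad\text{for all }t\ge T/\theta,\ i\in\mathscr F.$$

(ii) There is $\delta_0>0$, depending only on the graph and $(S,R)$, with the following property. For each $\theta\in(\theta^*,1)$, all $L,\nu>0$ and all sufficiently large $T$, every protocol has a $(T,L,\nu)$-scenario in which

$$\max_{i\in\mathscr F}\|y_i(T/\theta)-y_i^*(T/\theta)\|\ge\delta_0L.$$

(iii) If $\Lambda=[\kappa_-,\kappa_+]$ with $0<\kappa_-<\kappa_+$, then

$$\theta_\Lambda(\omega)=\frac{\kappa_0^2+\omega^2}{\sqrt{(\kappa_-^2+\omega^2)(\kappa_+^2+\omega^2)}},\qquad\kappa_0^2=\kappa_+^2\Big(1-\frac{\mathbf E(k)}{\mathbf K(k)}\Big), \tag{15}$$

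where $\mathbf K,\mathbf E$ are the complete elliptic integrals of the first and second kind with modulus $k=\kappa_-/\kappa_+$.

*Proof:* See Appendix C.

**Remark 6.** The proof shows that a record of length $t$ splits at time $\theta_\Lambda(\omega)t$. On the later part, an attack of arbitrarily small amplitude can imitate any slow modulation of the leader mode $e^{\mathrm i\omega s}$ that starts after the split, while staying below the noise before it. On the earlier part, the true modulation can be recovered. The recovering filter is a moving average in series with an all-pass filter whose zeros are distributed like $t\beta$. The group delay of that filter at $\omega$ is asymptotic to $(1-\theta_\Lambda(\omega))t$, the length of the part that can be forged.

**Remark 7.** Part (ii) uses positive noise, uncoded leader messages and an unrestricted number of terms in (6). It is not asserted for attacks with a fixed number of terms.

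## IV. Numerical Evaluation

This section evaluates (15); no simulation is reported. The observer attacks in the example of [1] have growth rates between $0.05$ and $0.45$, and its leaders have frequency $\sqrt2$. For $\Lambda=[0.05,0.45]$ we have $k=1/9$ and $\kappa_0^2\approx0.001252$.

| Leader frequency $\omega$ | $\theta_\Lambda(\omega)$ | Recovery time for large $T$ |
|---|---|---|
| $0$ | $0.0556$ | $18.0\,T$ |
| $0.1$ | $0.218$ | $4.58\,T$ |
| $0.45$ | $0.707$ | $1.41\,T$ |
| $\sqrt2$ | $0.953$ | $1.05\,T$ |

Attacks of the form (6) on all links thus delay recovery by about five percent for the oscillating leaders of [1]. For a constant set point, such as the reference voltage of a DC microgrid, the same attacks multiply the recovery time by eighteen.

In general, $\theta_\Lambda(0)=(\mathbf K-\mathbf E)/(k\mathbf K)$, which is asymptotic to $k/2$ as $k\to0$. For constant references, the recovery time therefore depends only on the ratio of the extreme growth rates, and not on their size.

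## V. Conclusion

Bipartite containment can survive structured unbounded attacks on every link and observer, together with arbitrary locally bounded actuator attacks. For σ-compact linear attack classes, the only obstruction is the ability to approximate a leader trajectory. For nonresonant linear generators, one explicit linear read-out suffices. For exponential sums with a given spectrum and bounded amplitude, the attack multiplies the time needed to follow a maneuver by exactly $1/\theta^*$ in the limit of long maneuvers. These results assume a known leader model and uncoded leader messages. The corresponding limits for uncertain leader frequencies, and for leaders that encode their messages under a bandwidth constraint, remain open here.

## Appendix

### A. Proof of Theorem 1

*Necessity.* The map $v\mapsto\inf_{p\in\mathscr X}\limsup_t\|e^{St}v-p(t)\|$ is a seminorm on $\mathbb R^l$, and hence continuous. If $\mu=0$, it vanishes at some unit vector $v$. Thus there are $p_k\in\mathscr X$ and times $t_k$ with

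$$\|e^{St}v-p_k(t)\|\le1/k\qquad\text{for }t\ge t_k.$$

Choose $i,r$ with $w_{ir}\ne0$. By observability, $w_{ir}Re^{St}v$ is a nonzero trigonometric polynomial. Hence $\Delta=\limsup_t\|w_{ir}Re^{St}v\|>0$.

Suppose that a protocol solves Problem 1. Let all links leaving $r$ deliver one common signal $m$. Set the other leader states, the followers' initial states, and all other attacks and masks to zero. Then $y_i$ on $[0,t]$ is determined by $m$ on $[0,t]$. If $m$ eventually equals some $p_k$, it can be explained by $x_r=0$ and an attack of class $\mathscr X$. In that case $y_i\to0$.

We now build $m$ inductively, starting at $\tau_1=0$. Given $m$ on $[0,\tau_k)$, continue it provisionally by $p_k$. Since $y_i\to0$ for this continuation, there is $s_k>\tau_k$ with

$$\|y_i(s_k)\|\le\Delta/4,\qquad\|w_{ir}Re^{Ss_k}v\|\ge\Delta/2.$$

Put $\tau_{k+1}=\max\{s_k+1,t_{k+1}\}$ and keep $m=p_k$ on $[\tau_k,\tau_{k+1})$.

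The resulting signal satisfies $m(t)-e^{St}v\to0$. It is therefore also the message of the unattacked leader $x_r=e^{St}v$ under a vanishing mask. By causality, $\|y_i(s_k)-y_i^*(s_k)\|\ge\Delta/4$ for every $k$ in this situation. This is a contradiction.

*Existence of the times in (9).* Fix $T_k$. The set $\mathscr Y=\mathscr X_k-\mathscr X_k$ is a compact subset of $\mathscr X$. Let $c_k=2\max_{p\in\mathscr Y}\|p(T_k)\|$. If $\|v\|\ge c_k$, then (9) holds already at $t=T_k$, because $\mu\le1$.

The pairs $(v,p)$ with $\|v\|\le c_k$ and $p\in\mathscr Y$ form a compact set. By (5), it is covered by the increasing open sets

$$\Big\{(v,p):\max_{T_k\le t\le T'}\|e^{St}v-p(t)\|>\frac\mu2\|v\|-\frac1k\Big\},\qquad T'\ge T_k+1.$$

One of them covers it, and we take the corresponding $T'$ as $T_{k+1}$.

*Sufficiency and (ii).* Since $\mathscr X$ is linear, there is $p_i\in\mathscr X$ such that, for all large $k$ and $t\in[T_k,T_{k+1})$,

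$$\rho_i/d_i=e^{St}\bar b_i^k+p_i+n_i,\qquad\bar b_i^k=\frac1{d_i}\Big(\sum_ja_{ij}b_j^k+\sum_rg_{ir}x_r(0)\Big).$$

Here $\|n_i\|\le\nu_k:=\max_{\text{links}}\sup_{t\ge T_k}\|n_{ij}(t)\|$, and $\nu_k\to\nu_\infty$.

For large $k$ we have $p_i\in\mathscr X_k$. Both $(\bar b_i^k,p_i)$ and the minimizer in (10) then have cost at most $\nu_k$. Applying (9) to their difference gives

$$\|b_i^{k+1}-\bar b_i^k\|\le(4\nu_k+2/k)/\mu.$$

In stacked form,

$$b^{k+1}-z^*(0)=(P\otimes I)\big(b^k-z^*(0)\big)+(b^{k+1}-\bar b^k).$$

By Lemma 1, $\limsup_k\|b^k-z^*(0)\|\le c\,\nu_\infty/\mu$, where $c$ depends only on the graph. This bounds the messages. Since $\hat z_i-z_i^*=e^{St}(b_i^k-z_i^*(0))$, Lemma 2 gives (ii), and with it the sufficiency in (i).

*Part (iii).* The upper limit in (5) is infinite for $p\ne0$ and equals one for $p=0$. $\blacksquare$

### B. Proof of Theorem 2

*Step 1: the kernel.* We have $u^{-u}\ge1$ on $[0,1]$, while $u^{-u}$ decreases strictly from one on $[1,\infty)$. The integral of $u^{-u}\sin\pi u$ over $[0,1]$ is therefore at least $2/\pi$. By the alternating series test, its integral over $[1,\infty)$ has modulus less than $2/\pi$. So $\varphi$ is well defined, is integrable, and has integral one.

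Write

$$(\mathcal Rf)(t)=\frac1\tau\int_0^t\varphi(s/\tau)f(s)\,ds,\qquad\tau=\tau(t).$$

Since $t/\tau\to\infty$, we have $\mathcal R1\to1$. Since $\tau\to\infty$, the contribution of any fixed bounded interval tends to zero. Hence every signal $f$ satisfies

$$\limsup_t\|\mathcal Rf\|\le\|\varphi\|_{L^1}\limsup_t\|f\|. \tag{16}$$

*Step 2: $\mathcal R(s^je^{\lambda s})\to0$ for every $\lambda\ne0$ and $j\ge0$.* First extend the integral to $[0,\infty)$. For $s\ge t$,

$$(s/\tau)^{-s/\tau}\le\exp\big(-s\,\tau^{-1}\log(t/\tau)\big),$$

and $\tau^{-1}\log(t/\tau)\to\infty$. The added tail therefore tends to zero. Up to a constant factor, the extended integral is

$$\tau^j\big[I_j(\tau\lambda+\mathrm i\pi)-I_j(\tau\lambda-\mathrm i\pi)\big],\qquad I_j(z)=\int_0^\infty x^jx^{-x}e^{zx}\,dx. \tag{17}$$

Let $\operatorname{Im}z\ge\pi$. For $x=re^{\mathrm i\alpha}$ with $0\le\alpha\le\pi/2$ and $\log r\ge\operatorname{Re}z+1$,

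$$|x^{-x}e^{zx}|=\exp\big(r\cos\alpha\,(\operatorname{Re}z-\log r)+r\sin\alpha\,(\alpha-\operatorname{Im}z)\big)\le e^{-r}.$$

We may thus rotate the contour to the positive imaginary axis:

$$I_j(z)=\mathrm i^{j+1}\int_0^\infty\psi(y)e^{\mathrm i(z-\mathrm i\pi)y}\,dy,\qquad\psi(y)=y^je^{-\mathrm iy\log y-\pi y/2}.$$

At zero, the derivatives of $\psi$ of order less than $j$ vanish, $\psi^{(j)}(0+)=j!$, and $\psi^{(j+1)}(y)=O(1+|\log y|)$. All derivatives decay exponentially at infinity. Integrating by parts $j+1$ times gives

$$|I_j(z)|\le c_j|z-\mathrm i\pi|^{-j-1}.$$

By conjugation, $I_j(z)=O(|z|^{-j-1})$ as $|z|\to\infty$, uniformly on $|\operatorname{Im}z|\ge\pi$. Both points $\tau\lambda\pm\mathrm i\pi$ lie in this set for large $\tau$, whether or not $\lambda$ is real. Hence (17) is $O(1/\tau)$.

*Step 3: the network.* The matrix $F=I\otimes S-\Phi\otimes I$ is Hurwitz by Lemma 1. The error $\delta=\zeta-z^*$ obeys

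$$\dot\delta=F\delta+\gamma+n,$$

where $\gamma$ and $n$ stack the attacks and the perturbations as they enter (4). Hence $\delta=p+b$. Here $p$ is an exponential polynomial whose exponents are among those of the attacks, and $b$ is a signal with $\limsup_t\|b\|\le c\,\nu_\infty$.

By (12),

$$e^{-St}\hat z_i(t)=\mathcal R\big(z_i^*(0)+e^{-Ss}p_i(s)+e^{-Ss}b_i(s)\big)(t).$$

The exponents of $e^{-Ss}p_i(s)$ have the form $\lambda-\mathrm i\omega$ with $\mathrm i\omega\in\sigma(S)$, and so are nonzero. Steps 1 and 2 give $\limsup_t\|\hat z_i-z_i^*\|\le c\|\varphi\|_{L^1}\nu_\infty$. Lemma 2 completes the proof. $\blacksquare$

### C. Proof of Theorem 3

The proof rests on two lemmas. The first recovers the early part of a record, and the second forges the late part.

**Lemma 4 (Recovery).** Let $0<\theta_1<\theta_2<\theta_\Lambda(\omega)$. There are complex kernels $h_n\in L^2[0,n]$, $n=1,2,\dots$, and finite numbers $\epsilon_n\to0$ such that:

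(a) $h_n$ is within $\epsilon_n$, in $L^1[0,n]$, of the uniform probability density on $[\theta_1n,\theta_2n]$;

(b) $\|h_n\|_{L^2}\le\epsilon_n$;

(c) $\big|\int_{t_0}^nh_n(s)e^{-\mathrm i\omega s}e^{\kappa(s-t_0)}ds\big|\le\epsilon_n$ for all $\kappa\in\Lambda$ and $t_0\in[0,n]$.

*Proof.* Let $q=(1-\theta_2)/(1-\theta_\Lambda(\omega))>1$. For each $n$, choose finitely many points $\kappa_{n,p}\in\Lambda$, with repetitions allowed, so that $\beta_n=n^{-1}\sum_p\delta_{\kappa_{n,p}}$ converges weakly to $q\beta$. Define the all-pass function

$$\mathcal B_n(\lambda)=\prod_p\frac{\lambda-\kappa_{n,p}}{\lambda+\bar\kappa_{n,p}},\qquad|\mathcal B_n(\lambda)|=\exp\Big(-n\int g(\lambda,\kappa)\,d\beta_n(\kappa)\Big).$$

We first estimate its size on $\Lambda$. For $J>0$, the kernel $g_J=\min\{g,J\}$ is continuous on $\Lambda\times\Lambda$. By Lemma 3 and Dini's theorem, $\int g_J(\lambda,\kappa)\,d\beta(\kappa)$ increases to $\operatorname{Re}\lambda$ uniformly on $\Lambda$ as $J\to\infty$. For fixed $J$, equicontinuity gives $\int g_J\,d\beta_n\to q\int g_J\,d\beta$ uniformly on $\Lambda$. Fix $q'\in(1,q)$. Since $\min_\Lambda\operatorname{Re}\lambda>0$, it follows that for all large $n$,

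$$|\mathcal B_n(\kappa)|\le e^{-q'n\operatorname{Re}\kappa},\qquad\kappa\in\Lambda. \tag{18}$$

We next compute its phase. For real $u$, we have $|\mathcal B_n(\mathrm iu)|=1$ and

$$\frac{\mathcal B_n'(\mathrm iu)}{\mathcal B_n(\mathrm iu)}=-n\int\frac{2\operatorname{Re}\kappa}{|\mathrm iu-\kappa|^2}\,d\beta_n(\kappa).$$

Integrating from $u=\omega$ to $u=\omega+y/n$ and using (14), we obtain for each real $y$

$$\mathcal B_n(\mathrm i\omega+\mathrm iy/n)/\mathcal B_n(\mathrm i\omega)\to e^{-\mathrm iy(1-\theta_2)}. \tag{19}$$

Let $\chi$ be the uniform probability density on $[0,\theta_2-\theta_1]$, and let a hat denote the Laplace transform. The function

$$\hat k_n(\lambda)=\hat\chi(n\lambda)\,\mathcal B_n(\lambda+\mathrm i\omega)/\mathcal B_n(\mathrm i\omega)$$

belongs to the Hardy space $H^2(\mathbb C_+)$. By the Paley–Wiener and Plancherel theorems, it is the transform of some $k_n\in L^2(0,\infty)$ with $\|k_n\|_{L^2}=\|\chi\|_{L^2}/\sqrt n$. Put $h_n(s)=k_n(n-s)$ on $[0,n]$. This gives (b).

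The transform of $x\mapsto nk_n(nx)$ at $\mathrm iy$ is $\hat\chi(\mathrm iy)$ times the left side of (19). By dominated convergence and Plancherel's theorem,

$$nk_n(nx)\to\chi\big(x-(1-\theta_2)\big)\qquad\text{in }L^2(0,\infty).$$

The convergence also holds in $L^1[0,1]$, and the substitution $s=n(1-x)$ gives (a).

For (c), put $\lambda=\kappa-\mathrm i\omega$ and $t'=n-t_0$. The integral in (c) has modulus

$$\Big|e^{\lambda t'}\hat k_n(\lambda)-\int_{t'}^\infty k_n(r)e^{-\lambda(r-t')}dr\Big|\le e^{n\operatorname{Re}\kappa}|\mathcal B_n(\kappa)|+\frac{\|k_n\|_{L^2}}{\sqrt{2\operatorname{Re}\kappa}}.$$

By (18), this tends to zero uniformly in $\kappa$ and $t_0$. $\blacksquare$

**Lemma 5 (Forgery).** Let $f\in C[0,1]$ vanish on $[0,\theta_\Lambda(\omega)]$, and let $\varepsilon>0$. For all sufficiently large $t$, there is a finite sum $a(s)=\sum_pc_pe^{\kappa_ps}$, with $\kappa_p\in\Lambda$ and $\sum_p|c_p|\le\varepsilon$, such that

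$$\max_{0\le s\le t}\big|f(s/t)e^{\mathrm i\omega s}-a(s)\big|<\varepsilon.$$

*Proof.* Write $\vartheta=\theta_\Lambda(\omega)$, and suppose that the claim fails along a sequence $t\to\infty$. The functions at distance less than $\varepsilon$ from such a sum form an open, convex, balanced subset of $C([0,t],\mathbb C)$. By the Hahn–Banach and Riesz theorems, there is a nonzero complex measure $\xi_t$ on $[0,t]$ with

$$\Big|\int f(s/t)e^{\mathrm i\omega s}d\xi_t\Big|\ge\varepsilon\Big(\|\xi_t\|_{TV}+\max_{\kappa\in\Lambda}\Big|\int e^{\kappa s}d\xi_t\Big|\Big). \tag{20}$$

Scale $\xi_t$ so that the bracket on the right equals one.

The entire function $Q_t(\lambda)=\int e^{\lambda(s-t)}d\xi_t(s)$ is not identically zero. It satisfies $|Q_t|\le1$ on $\mathbb C_+$ and $|Q_t(\kappa)|\le e^{-t\operatorname{Re}\kappa}$ on $\Lambda$. Thus $-t^{-1}\log|Q_t|$ is nonnegative and superharmonic on $\mathbb C_+$, and is at least $\operatorname{Re}\lambda$ on $\Lambda$. By the minimality in Lemma 3,

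$$|Q_t(\lambda)|\le e^{-tU(\lambda)},\qquad\lambda\in\mathbb C_+. \tag{21}$$

Let $\tilde\xi_t$ be the image of $e^{\mathrm i\omega s}d\xi_t(s)$ under $s\mapsto s/t$. These measures on $[0,1]$ have total variation at most one. Along a subsequence they converge weak* to a measure $\xi$, and (20) gives $|\int f\,d\xi|\ge\varepsilon$.

For $z\in\mathbb C_+$, we have $|\int e^{z(x-1)}d\tilde\xi_t(x)|=|Q_t(\mathrm i\omega+z/t)|$. By (13) and (14),

$$tU(\mathrm i\omega+z/t)\to(1-\vartheta)\operatorname{Re}z.$$

Passing to the limit in (21) yields

$$\Big|\int_{[0,1]}e^{z(x-\vartheta)}d\xi(x)\Big|\le1,\qquad z\in\mathbb C_+.$$

The part of this integral over $[0,\vartheta]$ is bounded on $\mathbb C_+$. Hence the entire function $z\mapsto\int_{(\vartheta,1]}e^{z(x-\vartheta)}d\xi(x)$ is bounded on $\mathbb C_+$. It is also bounded on the closed left half-plane, and it tends to zero as $z\to-\infty$ along the real axis. By Liouville's theorem it vanishes identically.

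Therefore $\xi$ vanishes on $(\vartheta,1]$, and $\int f\,d\xi=0$. This is a contradiction. $\blacksquare$

*Proof of (i).* Fix $\theta<\theta_1<\theta_2<\theta^*$. Let $v_1,\dots,v_l$ be orthonormal eigenvectors of $S$, with eigenvalues $\mathrm i\omega_1,\dots,\mathrm i\omega_l$. Let $h_{n,m}$ be the kernels of Lemma 4 for $\omega_m$, with a common sequence $\epsilon_n$. Use the observer (11). Set $\hat z_i=0$ for $t<1$, and otherwise

$$\hat z_i(t)=\operatorname{Re}\sum_{m=1}^lv_m\int_0^nh_{n,m}(s)\,e^{\mathrm i\omega_m(t-s)}\,v_m^{\mathsf H}\zeta_i(s)\,ds,\qquad n=\lfloor t\rfloor. \tag{22}$$

This read-out depends only on $S$, $\Lambda$, $\theta_1$ and $\theta_2$. Below, $c$ denotes constants that do not depend on $T$, $L$, $\nu$ or the scenario.

Extend the final leader trajectories backward by $\bar x_r(t)=e^{S(t-T)}x_r(T)$, and put $\bar z_i=\sum_rw_{ir}\bar x_r$. Then $\dot{\bar z}_i=S\bar z_i$, $\|\bar z_i\|\le L$, and $\bar z_i=z_i^*$ for $t\ge T$.

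The error $\delta=\zeta-\bar z$ is the state of a linear system with the Hurwitz matrix $F$ of Appendix B. Its initial state has norm at most $cL$. Its inputs are the attacks, the perturbations, and the terms $\sum_rg_{ir}(x_r-\bar x_r)$. The last are bounded by $cL$ and vanish for $t\ge T$. The response to an attack term $c_pe^{\kappa_p(t-t_p)}\mathbf 1_{\{t\ge t_p\}}$ is

$$(\kappa_pI-F)^{-1}\big(e^{\kappa_p(t-t_p)}I-e^{F(t-t_p)}\big)c_p\,\mathbf 1_{\{t\ge t_p\}},$$

and the resolvent is bounded on $\Lambda$. Consequently $\delta=\delta^1+\delta^2+\delta^3+\delta^4$, where:

- $\delta^1$ is a sum of the form (6) with amplitude at most $cL$;
- $\delta^2$ collects the decaying transients that start at $0$, at the onset times and at $T$, so that $\|\delta^2\|_{L^2}\le cL$;
- $\delta^3$ is bounded by $c\nu$;
- $\delta^4$ is bounded by $cL$ and supported on $[0,T]$.

Apply (22) to each part of $\zeta=\bar z+\delta$. By Lemma 4(a), it reproduces $\bar z_i(t)$ up to $cL\epsilon_n$. By (c) and (b), respectively, $\delta^1$ and $\delta^2$ contribute at most $cL\epsilon_n$. By (a), $\delta^3$ contributes at most $c\nu$. Also by (a), $\delta^4$ contributes at most $cL$, and at most $cL\epsilon_n$ if $\theta_1n\ge T$. Hence $\|\hat z_i-\bar z_i\|\le c(\nu+L)$ at all times, and

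$$\|\hat z_i(t')-\bar z_i(t')\|\le c\big(\nu+L\epsilon_{\lfloor t'\rfloor}\big)\qquad\text{if }t'\ge1\text{ and }\theta_1\lfloor t'\rfloor\ge T. \tag{23}$$

Let $t\ge T/\theta$ and $t^\circ=(\theta/\theta_1)t+1$. Then (23) holds for all $t'\ge t^\circ$. Splitting the integral in (8) at $t^\circ$ gives the claim with

$$\epsilon(t)=c\Big(e^{-\alpha(1-\theta/\theta_1)t}+\sup_{n\ge\lfloor t^\circ\rfloor}\epsilon_n\Big).$$

*Proof of (ii).* Choose $i,r$ with $w_{ir}\ne0$. Choose $\mathrm i\omega\in\sigma(S)$ with $\theta_\Lambda(\omega)=\theta^*$, and a unit eigenvector $v$ for it. Observability gives $Rv\ne0$.

Let $f:[0,\infty)\to[0,1]$ equal zero on $[0,\theta^*]$, equal one on $[\theta,\infty)$, and be linear in between. Put $t=T/\theta$. For large $T$, Lemma 5 provides a sum $a$ for this $f$ and $\varepsilon=\min\{1,\nu/L\}$. Choose a complex number $\eta$ of modulus one with

$$\|\operatorname{Re}(\eta e^{\mathrm i\omega t}Rv)\|\ge\|Rv\|/\sqrt2.$$

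Consider two scenarios. In both, the other leaders, the followers' initial states and all signals not mentioned are zero.

1. Leader $r$ follows $X(s)=L\operatorname{Re}\big(\eta f(s/t)e^{\mathrm i\omega s}v\big)$, which obeys (2) from time $T$ on. There is no attack.
2. Leader $r$ stays at zero. Each link leaving it carries the attack $\gamma(s)=L\operatorname{Re}(\eta\,a(s)v)$ and the perturbation $(X-\gamma)\mathbf 1_{[0,t]}$.

Since $\Lambda$ is symmetric, $\gamma$ has the form (6) with amplitude at most $L\varepsilon\le L$. The perturbation is bounded by $L\varepsilon\le\nu$. So both are $(T,L,\nu)$-scenarios.

The leader links deliver identical signals on $[0,t]$ in the two scenarios, so any protocol produces the same $y_i(t)$ in both. The two values of $y_i^*(t)$ differ by at least $L|w_{ir}|\|Rv\|/\sqrt2$. In one scenario the error is at least half of this. We may therefore take

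$$\delta_0=\tfrac13|w_{ir}|\min_m\|Rv_m\|.$$

*Proof of (iii).* On $\mathbb C\setminus(\Lambda\cup-\Lambda)$, let

$$\Omega(s)=\frac{\kappa_0^2-s^2}{\sqrt{(\kappa_-^2-s^2)(\kappa_+^2-s^2)}},$$

with the branch of the root that is positive at zero. This branch is positive on the imaginary axis, so $\Omega(s)=1+O(s^{-2})$ at infinity.

The function $\Omega$ is purely imaginary on both sides of the cut $\Lambda$, so its period around $\Lambda$ is purely imaginary. Hence

$$\Psi(\lambda)=\operatorname{Re}\int_0^\lambda\Omega(s)\,ds$$

is single-valued and harmonic on $\mathbb C_+\setminus\Lambda$. It extends continuously to the boundary, vanishes on the imaginary axis, and is constant on $\Lambda$. The substitution $s=\kappa_-\sin u$ shows that this constant is

$$\int_0^{\kappa_-}\Omega(s)\,ds=\frac{\kappa_0^2\mathbf K(k)-\kappa_+^2\big(\mathbf K(k)-\mathbf E(k)\big)}{\kappa_+}=0.$$

Thus $\operatorname{Re}\lambda-\Psi(\lambda)$ is bounded and harmonic on $\mathbb C_+\setminus\Lambda$, with boundary values $0$ on the imaginary axis and $\operatorname{Re}\lambda$ on $\Lambda$.

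The function $U$ has the same properties. It is continuous at the points of $\Lambda$ because it is lower semicontinuous, at most $\operatorname{Re}\lambda$ everywhere, and equal to $\operatorname{Re}\lambda$ on $\Lambda$. The maximum principle for bounded harmonic functions gives $\operatorname{Re}\lambda-U=\Psi$. Taking the normal derivative at $\mathrm i\omega$ yields $\theta_\Lambda(\omega)=\Omega(\mathrm i\omega)$, which is (15). $\blacksquare$
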